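# Real Zeros and Concave Likelihoods for Poisson Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Winner and Sheldon showed that the generating functions of a Poisson hidden Markov model are polynomials times exponentials. We ask where those polynomials vanish. We prove that for every data set the posterior generating function of the population size has only real zeros, so the posterior is exactly a Poisson variable plus independent Bernoulli variables. This remains true with arbitrary lifetimes and hidden individual states, and we determine which surveys preserve it. We then treat the arrival rates as the indeterminates. The polynomial is stable in them, so the log-likelihood is *jointly concave* in all the arrival rates. In a class of models that allows arbitrary memory and reproduction, this concavity holds if and only if individuals are Markovian and do not reproduce. Finally, we settle the complexity of fitting each parameter vector of the Poisson HMM when the other two are known. Fitting arrival rates is a convex problem, fitting detection probabilities is multimodal but tractable, and fitting survival probabilities is NP-hard.

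## 1 Introduction

An exact inference algorithm evaluates a posterior or a likelihood, but says little about its shape. Summing out latent variables usually produces mixtures, so posteriors can have several modes and likelihoods can have spurious local maxima. A practitioner needs to know whether this happens before reporting a posterior mean or trusting an optimizer.

For Poisson hidden Markov models (HMMs), Winner and Sheldon [17] proved that the probability generating function (PGF) of each posterior marginal is $f(s)\exp\{as+b\}$ for a polynomial $f$. Their algorithms work with the coefficients of $f$. The question of this paper is: *where are its zeros?*

Their opening example illustrates the answer. A population $n\sim\text{Poisson}(20)$ is surveyed three times with detection probability $0.25$, and the counts are $2,5,3$. The polynomial $f$ has a fivefold zero at the origin and five negative zeros. Factoring it shows that the posterior is the law of the independent sum

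$$5+\text{Poisson}(8.4375)+\sum_{j=1}^5\text{Bernoulli}(p_j),\qquad p\approx(0.91,\,0.78,\,0.63,\,0.50,\,0.37).$$

The Poisson term counts the animals that were never seen. The other terms count the distinct animals behind the ten sightings. The ways in which sightings can belong to the same animal are dependent, yet the total behaves like a sum of independent coin flips.

The main contribution of this paper is to locate the zeros in general, both in the PGF variable and in the arrival rates. The first gives the form of the posterior (Theorem 1), and the second gives a concave log-likelihood (Theorem 3). Each result has a converse (Theorems 2 and 4). The converses show that the memoryless lifetimes of the Poisson HMM are unnecessary for the first result and essential for the second. Theorem 5 gives the consequences for parameter estimation.

**Related work.** PGF inference has been extended to branching processes [18], gradient-based learning [12] and probabilistic programs [19]. To our knowledge, this literature does not locate zeros or guarantee global optima.

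Our tools come from the theory of stable polynomials [2, 6, 9, 15]. The closest result is due to Liggett and Vandenberg-Rodes [10]. They show that immigration, death and independent motion preserve stability, and deduce Poisson-plus-Bernoulli laws for such dynamics without observations. We add conditioning on noisy counts, both past and future. With a single type of individual, the required facts reduce to Rolle's theorem and Schur's composition theorem [11].

Concavity in Poisson rates is classical when each individual is counted at most once [13], and can fail when individuals are counted repeatedly [14]. Levin and Learned-Miller [8] use Lorentzian polynomials to prove log-concavity of censored multinomial likelihoods. We borrow the splitting of a population by detection history [4], and into first and repeated sightings [3].

## 2 The Multitype Poisson Hidden Markov Model

Write $\rho\circ n$ for a $\text{Binomial}(n,\rho)$ variable. The Poisson HMM is

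$$n_k=\text{Poisson}(\lambda_k)+\delta_{k-1}\circ n_{k-1},\qquad y_k=\rho_k\circ n_k,\qquad k=1,\dots,K,$$

with $n_0=0$, arrival rates $\lambda$, survival probabilities $\delta$ and detection probabilities $\rho$.

We allow each individual to have one of $m$ *types*, so that $n_k$ and $\lambda_k$ are vectors. After step $k$, each individual of type $i$ independently becomes type $j$ with probability $P_k(i,j)$, or departs with the remaining probability $d_k(i)$. We write $|n|$ for the sum of the entries of $n$, and $N_k=|n_k|$ for the population size.

Any finite number of surveys may take place at each step. A survey has a detection vector $\rho\in[0,1]^m$. It detects each individual of type $i$ independently with probability $\rho(i)$ and reports only the total. We call it **pooled** if all entries of $\rho$ are equal, and **typed** if at most one entry is nonzero. The vector of all reported counts is $y$, and $Y=|y|$.

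Types can represent locations or life stages. Taking the type to be the arrival time, with pooled surveys, gives a population with an *arbitrary lifetime distribution*.

**Existing approaches.** For the Poisson HMM, PGF-FORWARD [17] computes the likelihood in $\mathcal O(KY^2)$ arithmetic operations, and parameters are fitted by local search. For general lifetimes, inference has relied on MCMC [16].

## 3 Zeros of the Generating Functions

**Stable polynomials.** Let $\mathbb H$ be the open upper half-plane. A polynomial is *stable* if it is identically zero or does not vanish when all its variables lie in $\mathbb H$. A nonzero real polynomial in one variable is stable exactly when its zeros are real. We use four known facts.

- **(F1)** Stability is preserved by products, partial derivatives, locally uniform limits, and substitutions $s\mapsto Ms+c$ in which $M$ and $c$ have nonnegative entries. If $F$ is real and stable, so is $F(-s)$. These follow from the Gauss–Lucas and Hurwitz theorems; see [15].
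- **(F2)** If $F$ is stable of degree $D$ with nonnegative coefficients, then $F_H(z,u)=u^DF(z/u)$ is stable [2, Theorem 4.5].
- **(F3)** If $\sum_\alpha G_\alpha(z)w^\alpha$ is stable in $(z,w)$, then $\sum_\alpha(-\partial_z)^\alpha G_\alpha(z)$ is stable. This is the Lieb–Sokal lemma [9], rotated to the upper half-plane.
- **(F4)** A nonzero stable polynomial with nonnegative coefficients is log-concave on the positive orthant [1, Corollary 2.10].

Let $\mathcal S$ be the class of functions $f(s)\exp\{a\cdot s\}$, where $a\ge0$ and $f$ is a stable polynomial with nonnegative coefficients. We write $F_n$ for the coefficient of $s^n$ in $F$, and $n!$ for the product of the factorials of the entries of $n$.

### 3.1 Operations That Preserve Stability

We need four closure properties. Proofs omitted from the main text are in the supplementary material.

**Proposition 1** (Arrivals and transitions). *The class $\mathcal S$ is closed under multiplication by $\exp\{a\cdot s+b\}$ with $a\ge0$ and $b$ real, and under substitutions $s\mapsto Ms+c$ with nonnegative entries.*

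**Proposition 2** (Evidence). *Let $\gamma(n)$ be the probability that a pooled or typed survey of the population $n$ reports a given count. If $F\in\mathcal S$, then $\sum_n\gamma(n)F_ns^n\in\mathcal S$.*

**Proposition 3** (Pairing). *If $A,B\in\mathcal S$, then $C(t)=\sum_n n!\,A_nB_n\,t^{|n|}$ is entire, and it is identically zero or has only real zeros.*

**Proposition 4** (Resighting). *If $\chi,Q_1,\dots,Q_L\ge0$, then the operator $\chi+\sum_lQ_l\partial_l$ preserves stability of polynomials.*

### 3.2 The Posterior Population Size

**Theorem 1.** *Suppose every survey is pooled or typed, and $p(y)>0$. For every $k$, the posterior PGF of $N_k$ has only real zeros. Consequently, given all the data,*

$$N_k\ \overset{d}{=}\ \mathrm{Poisson}(a)+\sum_{j=1}^{r}\mathrm{Bernoulli}(p_j),\qquad r\le Y,$$

*with independent terms. Here $a$ is the prior expected number of individuals that are present at step $k$ and never detected.*

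*Proof.* Let $\alpha_k(n)$ be the joint probability of $n_k=n$ and the counts through step $k$, and let $A_k$ be its PGF. Then $A_0=1$, and $A_k$ is obtained by entering the evidence of step $k$ into

$$A_{k-1}(P_{k-1}s+d_{k-1})\exp\{\lambda_k\cdot s-|\lambda_k|\}.$$

By Propositions 1 and 2, $A_k\in\mathcal S$.

Let $\beta_k(n)$ be the probability of the counts after step $k$, given $n_k=n$. We encode it by its *exponential* generating function $B_k(u)=\sum_n\beta_k(n)u^n/n!$, so that $B_K(u)=e^{|u|}$. For $u\ge0$, the quantity $e^{-|u|}B_k(u)$ is the probability of the later counts when $n_k$ has independent Poisson entries with means $u$. In that case $n_{k+1}$ has independent Poisson entries with means $P_k^\top u+\lambda_{k+1}$. Therefore

$$B_k(u)=\exp\{d_k\cdot u-|\lambda_{k+1}|\}\;\widetilde B_{k+1}(P_k^\top u+\lambda_{k+1}),$$

where $\widetilde B_{k+1}$ is $B_{k+1}$ with the evidence of step $k+1$ entered. By the same two propositions, $B_k\in\mathcal S$.

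The unnormalized posterior PGF of $N_k$ is $C(t)=\sum_n\alpha_k(n)\beta_k(n)t^{|n|}$. This is the pairing of $A_k$ with $B_k$, so its zeros are real by Proposition 3. They are nonpositive because its coefficients are nonnegative.

Each individual contributes at most one to $N_k$. Hence the joint PGF of $(N_k,y)$, in variables $(t,v)$, is $\exp\{\Psi_0(v)+t\Psi_1(v)\}$ for polynomials $\Psi_0,\Psi_1$ with $\Psi_1(0)=a$. Taking $Y$ derivatives at $v=0$ gives $C(t)=f(t)e^{at}$ with $\deg f\le Y$. After normalization, a factor $t+x$ of $f$ is the PGF of a $\text{Bernoulli}(1/(1+x))$ variable. $\square$

The theorem gives guarantees for every data set, however poorly the model fits it.

**Corollary 1.** *Let $\mu$ and $\sigma^2>0$ be the posterior mean and variance of $N_k$. Then:*

(i) *the posterior is log-concave, and hence unimodal;*

(ii) *$\sigma^2\le\mu-c$ for each count $c$ reported at step $k$;*

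(iii) *$\Pr(|N_k-\mu|\ge x\mid y)\le2\exp\{-x^2/(2\sigma^2+2x/3)\}$ for $x\ge0$;*

(iv) *the posterior is within Kolmogorov distance $1/\sigma$ of $\mathcal N(\mu,\sigma^2)$.*

*Proof.* Convolution preserves log-concavity, which gives (i). Since $N_k\ge c$, at least $c$ of the $p_j$ equal one, which gives (ii). Parts (iii) and (iv) are the Bernstein and Berry–Esseen inequalities for Bernoulli sums, with the Poisson term obtained as a limit. $\square$

No other kind of survey can be added to Theorem 1.

**Theorem 2.** *Let $\rho\in[0,1]^m$ be neither pooled nor typed. There are a three-step model, with two typed surveys and one survey with detection vector $\rho$, and a data set for which the posterior PGF of $N_3$ has nonreal zeros.*

### 3.3 The Likelihood as a Function of the Arrival Rates

Number the surveys $1,\dots,L$ in time order, breaking ties arbitrarily. Say that *sightings are memoryless* if an individual seen in survey $j$ is next seen in survey $l>j$ with a probability $Q_{jl}$ that does not depend on its arrival or its earlier sightings. This holds whenever all surveys are typed, because a sighting then reveals the individual's state. In particular it holds in the Poisson HMM.

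**Theorem 3.** *If sightings are memoryless, then $p(y\mid\lambda)=g(\lambda)\exp\{-c\cdot\lambda\}$, where $c\ge0$ and $g$ is a stable polynomial of degree at most $Y$ with nonnegative coefficients. Unless $g\equiv0$, the log-likelihood is jointly concave in the arrival rates.*

*Proof.* By Poisson splitting, the numbers $m_l$ of individuals first seen in survey $l$ are independent Poisson variables. Their means $\nu_l$ are linear forms in $\lambda$ with nonnegative coefficients. Let $M_{jl}$ count the individuals seen in survey $j$ and next seen in survey $l$, so that

$$y_l=m_l+\sum_{j<l}M_{jl}.\tag{1}$$

Reveal the surveys in order. The $y_j$ individuals seen in survey $j$ choose their next sightings independently, and each is never seen again with probability $\chi_j=1-\sum_lQ_{jl}$. A record $(m,M)$ therefore has a probability that is a product of Poisson and multinomial terms. Summing over the records that satisfy (1) gives

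$$p(y\mid\lambda)=[z^y]\ \exp\{\nu\cdot z-|\nu|\}\prod_j\Big(\chi_j+\sum_lQ_{jl}z_l\Big)^{y_j},$$

where $[z^y]$ extracts a coefficient. Multiplying $e^{\nu\cdot z}$ by $z_l$ is the same as differentiating it in $\nu_l$. Hence

$$p(y\mid\lambda)=e^{-|\nu|}\ \prod_j\Big(\chi_j+\sum_lQ_{jl}\frac{\partial}{\partial\nu_l}\Big)^{y_j}\ \frac{\nu^y}{y!}.\tag{2}$$

The monomial $\nu^y$ is stable. Each operator in (2) preserves nonnegative coefficients and, by Proposition 4, stability. By (F1), so does substituting the linear forms $\nu_l(\lambda)$. Concavity follows from (F4). $\square$

Concavity is preserved by summing over independent sites and by linear parameterizations of the rates. In all these settings, every local maximum over the arrival rates is global.

For the converse we drop almost all structure. In a **cluster model**, $\text{Poisson}(\lambda_a)$ individuals arrive at step $a$. Each independently contributes a random vector $X\in\mathbb Z_{\ge0}^K$ to $(N_1,\dots,N_K)$, and we observe $y_k=\rho_k\circ N_k$. The law $\mathbb P_a$ of $X$ is arbitrary, except that $X_a=1$ and $X_k=0$ for $k<a$. This allows general lifetimes, temporary absences and descendants.

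Call a cluster model *Markovian* if $X$ is the indicator of the states visited by a strictly increasing, possibly killed, Markov chain started at $a$, whose transition matrix does not depend on $a$.

**Theorem 4.** *For a cluster model with fixed laws $\mathbb P_1,\dots,\mathbb P_K$, the following are equivalent:*

(i) *the model is Markovian;*

(ii) *for all $\rho$ and $y$, the likelihood belongs to $\mathcal S$ after multiplication by $e^{|\lambda|}$;*

(iii) *for all $\rho$ and all feasible $y$, the log-likelihood is concave on $(0,\infty)^K$.*

In particular, consider populations whose members arrive, stay for a random time and leave. Among these, the Poisson HMM is the *only* model whose log-likelihood is always concave in the arrival rates.

### 3.4 Fitting the Parameters

Now take several independent sites, each following a Poisson HMM with $K$ steps. One of the vectors $\lambda,\rho,\delta$ is unknown and shared by all sites. The other two are known, rational, and may differ between sites. We assume the data are feasible. Counts are written in unary, so that the likelihood itself can be evaluated in polynomial time.

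**Theorem 5.** *Let $0<\varepsilon<1$.*

(i) *Arrival rates with log-likelihood within $\varepsilon$ of the maximum can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

(ii) *Detection probabilities with log-likelihood within $\varepsilon$ of the maximum can be found in time polynomial in the input size and $1/\varepsilon$.*

(iii) *It is NP-hard to compute the maximum log-likelihood over survival probabilities to within $1/8$.*

Part (i) rests on Theorem 3. Part (ii) uses a different property: the log-likelihood is supermodular in $\rho$.

## 4 Examples

**Posterior.** In the example of Section 1, put $x=20(3/4)^3s=8.4375\,s$. The posterior PGF is proportional to

$$x^5\,(x^5+31x^4+326x^3+1410x^2+2400x+1200)\,e^x.$$

The quintic vanishes at approximately $-0.84$, $-2.39$, $-4.86$, $-8.58$ and $-14.33$. A zero at $-r$ gives the Bernoulli probability $8.4375/(8.4375+r)$.

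**Memory.** Let $K=3$, and let every individual stay for exactly two steps. Perfect counts $y_2=y_3=1$, with no survey at step 1, have likelihood $(\lambda_1\lambda_3+\lambda_2)e^{-|\lambda|}$. The point $(1,0,1)$ is stationary, but $(0,1,0)$ is better. This is the phenomenon observed by Vardi [14]. Theorem 1 still applies to this model.

**Detection.** Take a Poisson HMM with $\lambda=(4,0)$, $\delta_1=1$ and $y=(1,1)$. With $q=(1-\rho_1)(1-\rho_2)$, the likelihood is $\rho_1\rho_2(4+16q)e^{4q-4}$. It has a strict local maximum at $\rho=(1,1)$ with value $4e^{-4}$, while $\rho=(\tfrac12,\tfrac12)$ gives the larger value $2e^{-3}$. Local search can therefore fail on the problem that Theorem 5(ii) solves globally.

## 5 Conclusion

The zeros of the polynomials in Poisson HMM inference determine the shape of both the posterior and the likelihood. The posterior population size is a sum of independent variables for any lifetime distribution, while concavity in the arrival rates characterizes Markovian individuals.

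Three questions remain open. Theorem 1 gives no efficient way to compute the Bernoulli probabilities when there are many types. Theorem 5 does not cover fitting arrival rates and detection probabilities together. Its hardness result uses sites with different known parameters, and we have not proved hardness for identically distributed sites.

---

# Supplementary Material

## A Proofs: Operations That Preserve Stability

A function $f(s)e^{a\cdot s}$ in $\mathcal S$ is the locally uniform limit, as $N\to\infty$, of the polynomials $f(s)(1+a\cdot s/N)^N$. We call these its *approximants*. They are stable, and their coefficients are nonnegative and no larger than those of the limit.

*Proof of Proposition 1.* Both operations preserve the form $f(s)e^{a\cdot s}$ and the sign conditions. Stability follows from (F1). $\square$

*Proof of Proposition 2.* If the reported count is $c$, the new function is

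$$\widetilde F(s)=[v^c]\,F\big(s_1(1-\rho(1)+\rho(1)v),\ \dots,\ s_m(1-\rho(m)+\rho(m)v)\big).$$

Expanding in $v$ shows that it is a polynomial with nonnegative coefficients times $\exp\{\sum_ia_i(1-\rho(i))s_i\}$. It remains to prove stability. The map $F\mapsto\widetilde F$ is continuous under locally uniform convergence, and is continuous in $\rho$. By Hurwitz's theorem and the approximants, we may assume that $F$ is a nonzero polynomial and that the survey's one detection probability $r$ lies in $(0,1)$.

For a typed survey of type $i$, $\widetilde F$ is $(rs_i)^c/c!$ times $\partial_i^cF$ with $s_i$ replaced by $(1-r)s_i$. It is stable by (F1).

For a pooled survey, let $D=\deg F$. If $c>D$, then $\widetilde F=0$. Otherwise fix $z\in\mathbb H^m$ and put

$$\phi(\tau)=F(\tau z)=\tau^DF_H(z,1/\tau).$$

By (F2), $\phi$ has no zeros with $\operatorname{Im}\tau<0$. The polynomial $F_H(\cdot,0)$ is nonzero and stable, so the coefficient $F_H(z,0)$ of $\tau^D$ is nonzero. Thus $\phi^{(c)}\not\equiv0$, and by Gauss–Lucas it has no zeros with $\operatorname{Im}\tau<0$. For such $\tau$,

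$$\widetilde F(\tau z)=\frac{(r\tau)^c}{c!}\,\phi^{(c)}\big((1-r)\tau\big)\ne0.$$

Every point of $\mathbb H^m$ equals $\tau z$ for some $z\in\mathbb H^m$ and $\tau=e^{-i\theta}$ with $\theta>0$ small. $\square$

*Proof of Proposition 3.* First let $A$ and $B$ be nonzero polynomials, with $D=\deg A$. By (F1) and (F2), $A_H(z,u)B(-w)$ is stable. By (F3), so is $\sum_nB_n\partial_z^nA_H(z,u)$. Setting $z=0$ shows that

$$\sum_nn!\,A_nB_n\,u^{D-|n|}=u^DC(1/u)$$

is stable. It has real coefficients, so $C$ is zero or has only real zeros.

For general $A,B\in\mathcal S$, we have $n!\,B_n\le\kappa^{|n|+1}$ for some constant $\kappa$. Since $A$ is entire, so is $C$. The pairings of the approximants converge locally uniformly to $C$ by dominated convergence, and Hurwitz's theorem applies. $\square$

*Proof of Proposition 4.* If $g(z)$ is stable, so is $(\chi-\sum_lQ_lw_l)\,g(z)$. Apply (F3). $\square$

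## B Proof of Theorem 2

After relabeling types, write $r_i=\rho(i)$. Either $0<r_1<r_2$, or $r_1=r_2>0=r_3$.

At step 1, types 1 and 2 arrive at rate one, and two perfect typed surveys report one individual of each. Call them I and II. There are no other arrivals. At step 2, the survey with vector $\rho$ reports a count of one. Between steps 2 and 3, individuals of type 2 depart and all others stay. It remains to choose the transitions between steps 1 and 2.

*Case $0<r_1<r_2$.* Individual I becomes type 1 or type 2, with odds $\alpha:1$. Individual II becomes type 1 or departs, with odds $\beta:1$. The posterior PGF of $N_3$ is proportional to

$$r_2+\big[\alpha r_1+\beta(r_1+r_2-2r_1r_2)\big]\,t+2\alpha\beta r_1(1-r_1)\,t^2.$$

Choose $\alpha,\beta>0$ so that the two terms in brackets are equal. The discriminant is then $4\alpha\beta r_1(r_1-r_2)<0$.

*Case $r_1=r_2>0=r_3$.* Individual I becomes type 1 or departs, and individual II becomes type 2 or type 3, all with probability $1/2$. The posterior PGF is proportional to $1+2(1-r_1)t+t^2$, which has nonreal zeros. $\square$

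## C Proof of Theorem 4

In a Markovian model, sightings are memoryless. The proof of Theorem 3 applies, and $c_a\le1$ because it is the probability that an arrival at step $a$ is ever seen. Thus (i) implies (ii). By (F4), (ii) implies (iii). For the last implication we use a lemma.

**Lemma 1.** *Let $U_1,\dots,U_r,V$ be linear forms in $\lambda$ with nonnegative coefficients, where the $U_i$ are linearly independent. Let $h$ be a polynomial of degree at least two with nonnegative coefficients. If $\log(h(U_1,\dots,U_r)+V)$ is concave on the positive orthant, then $V$ lies in the span of the $U_i$.*

*Proof.* Suppose not, and fix a positive $\lambda$. There is a direction $v$ with $U_i(v)=1$ for all $i$ and $V(v)=-\sum_i\partial_ih(U(\lambda))$. Along $v$, the function $h(U)+V$ has first derivative zero and second derivative $\sum_{i,j}\partial_i\partial_jh(U(\lambda))>0$. Its logarithm then has a positive second derivative. $\square$

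Now assume (iii).

*Step 1: there is no reproduction.* Survey only step $k$, with $\rho_k=1/2$ and $y_k=2$. The likelihood is $e^{-c\cdot\lambda}(U^2/2+V)$, where $U$ and $V$ are the expected numbers of clusters that produce exactly one and exactly two sightings. By Lemma 1, $V$ is a multiple of $U$. The coefficient of $\lambda_k$ is $1/2$ in $U$ and zero in $V$, so $V=0$. Hence $X_k\le1$ almost surely under every $\mathbb P_a$. From now on we regard $X$ as a set.

*Step 2: inclusion probabilities factor.* For nonempty $S\subseteq\{1,\dots,K\}$, define

$$W_S=\sum_a\lambda_a\,\mathbb P_a(S\subseteq X),\qquad W_k=W_{\{k\}}.$$

The form $W_k$ involves only $\lambda_1,\dots,\lambda_k$, and its coefficient on $\lambda_k$ is one. The forms $W_1,\dots,W_K$ are therefore linearly independent. We show by induction on $|S|$ that $W_S$ is a nonnegative multiple of $W_{\min S}$.

Let $|S|\ge2$. Survey only the steps in $S$, each with detection probability $\eta$ and count one. As $\eta\to0$,

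$$\eta^{-|S|}p(y\mid\lambda)\ \longrightarrow\ \mathbb E\prod_{k\in S}N_k=\sum_{\pi}\prod_{T\in\pi}W_T.$$

The sum is over set partitions of $S$, and the equality is the moment–cumulant formula. The limit is positive and log-concave. By induction it equals $h((W_k)_{k\in S})+W_S$, where $h$ has degree $|S|$ and nonnegative coefficients. By Lemma 1, $W_S$ is a linear combination of the $W_k$ with $k\in S$.

The form $W_S$ involves no $\lambda_a$ with $a>\min S$, so by triangularity only $W_{\min S}$ appears in this combination. Comparing coefficients of $\lambda_{\min S}$ identifies the multiple, which is nonnegative. This completes the induction and gives

$$\mathbb P_a(S\subseteq X)=\mathbb P_a(i\in X)\,\mathbb P_i(S\subseteq X),\qquad i=\min S.\tag{3}$$

*Step 3: the Markov property.* Since $i\in X$ under $\mathbb P_i$, we can iterate (3). For $i_1<\dots<i_r$ this gives

$$\mathbb P_a(i_1,\dots,i_r\in X)=\mathbb P_a(i_1\in X)\prod_{l=2}^r\mathbb P_{i_{l-1}}(i_l\in X).$$

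Thus, for any set $S^-$ below $i$ and any set $S^+$ above $i$,

$$\mathbb P_a(S^-\cup\{i\}\cup S^+\subseteq X)=\mathbb P_a(S^-\cup\{i\}\subseteq X)\;\mathbb P_i(S^+\subseteq X).$$

By inclusion–exclusion, given $i\in X$, the part of $X$ above $i$ is independent of the part below $i$ and has the same law as under $\mathbb P_i$. This is (i). $\square$

## D Proof of Theorem 5

Let $\ell$ be the total log-likelihood, and let $Y$ be the total count over all sites. For rational parameters, PGF-FORWARD returns each likelihood as a rational number times the exponential of a rational number. So $\ell$ can be evaluated to any given number of bits in polynomial time. Parts (i) and (ii) are trivial when $Y=0$, so assume $Y\ge1$.

*Proof of (i).* By Theorem 3, $\ell(\lambda)=\log g(\lambda)-c\cdot\lambda$ is concave, where $g$ has nonnegative coefficients and degree at most $Y$. If $c_k=0$, then $\lambda_k$ does not appear in $\ell$. For the remaining coordinates put $x_k=c_k\lambda_k$.

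At a maximizer the radial derivative vanishes, which gives $\sum_kx_k\le Y$. Adding $\varepsilon/(2K)$ to every $x_k$ lowers $\ell$ by at most $\varepsilon/2$. We may therefore restrict each $x_k$ to $[\varepsilon/(2K),\,Y+1]$. On this box, $|\partial\ell/\partial x_k|\le1+2KY/\varepsilon$. The ellipsoid method [5] maximizes $\ell$ on the box to within $\varepsilon/2$ in the stated time. $\square$

*Proof of (ii).* Let $Y_k$ be the total count at step $k$, and let $\Lambda$ be the sum of all arrival rates over all sites. If $Y_k=0$, it is optimal to set $\rho_k=0$, and we do so.

We first reduce the other coordinates to a grid. At a maximizer, either $\rho_k=1$ or the stationarity condition

$$\rho_k=Y_k\Big/\sum_{\text{sites}}\mathbb E[n_k\mid y]$$

holds. By Theorem 1, the denominator is at most $Y+\Lambda$, so $\rho_k\ge1/(Y+\Lambda)$. Put $\eta=\varepsilon/(2Y)$ and consider the grid

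$$\rho_k=(1+\eta)^{-i_k},\qquad1\le i_k\le I:=1+\lceil\log_{1+\eta}(Y+\Lambda)\rceil.$$

Round the maximizer down to this grid. Each factor $\binom{n_k}{y_k}\rho_k^{y_k}(1-\rho_k)^{n_k-y_k}$ keeps at least a fraction $(1+\eta)^{-y_k}$ of its value, so $\ell$ falls by at most $\varepsilon/2$. Whether a factor vanishes does not depend on $\rho_k\in(0,1)$, so $\ell$ is finite on the whole grid.

Next we show that $\ell$ is supermodular in $i=(i_k)$. A function $w\ge0$ on a product of chains is *log-supermodular* if $w(x\vee x')\,w(x\wedge x')\ge w(x)\,w(x')$. This property is preserved by products and by summing out coordinates [7]. It suffices to check the factors of the joint distribution at one site.

The observation factor is $(1-\rho_k)^{n_k}$ times functions of one variable, and $1-\rho_k$ increases with $i_k$. It is therefore log-supermodular in $(n_k,i_k)$.

For the transition factor, let $n<n'$ and $q=p(\cdot\mid n)$. As the convolution of a binomial and a Poisson law, $q$ is log-concave with no internal zeros. Hence $q(x-j)q(x')\le q(x)q(x'-j)$ for $x<x'$ and $j\ge0$. Averaging over $j\sim\text{Binomial}(n'-n,\delta_{k-1})$ gives

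$$p(x\mid n')\,p(x'\mid n)\le p(x\mid n)\,p(x'\mid n'),$$

as required.

A rational-valued supermodular function on a product of $K$ chains of length $I$ can be maximized in polynomial time from an evaluation oracle [5]. To allow for finite precision, add $\kappa\sum_{j<k}i_ji_k$ to $\ell$, where $\kappa=\varepsilon/(8K^2I^2)$. Every mixed second difference is then at least $\kappa$, so rational values computed to within $\kappa/4$ still define a supermodular function. Maximizing it loses less than another $\varepsilon/2$. $\square$

*Proof of (iii).* We reduce from MAX-CUT. Take a graph with vertices $1,\dots,J$ and nonempty edge set $E$, and set

$$K=2J+1,\qquad M=768|E|,\qquad\eta=\frac1{112J|E|},\qquad T=\frac{12|E|M}{\eta^2}.$$

Write $r_{ij}=\delta_i\cdots\delta_{j-1}$ for $i<j$. Consider a site with arrivals only at steps $i$ and $j$, at rates $c$ and $c'$, and with one perfect survey at step $j$. Its count is $\text{Poisson}(c'+c\,r_{ij})$. We use two kinds of site, and drop known additive constants from their log-likelihoods.

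- A *reward* site has $c'=M$ and count $2M$. It contributes $\psi(c\,r_{ij})$, where $\psi(x)=2M\log(1+x/M)-x$. For $x\ge0$, we have $x-x^2/M\le\psi(x)\le\min(x,M)$.
- A *pinning* site for vertex $v$ has $i=2v-1$, $j=2v+1$, $c=2T$, $c'=0$ and count $T$. Put $\pi_v=2\delta_{2v-1}\delta_{2v}\in[0,2]$. The site contributes $T(\log\pi_v-\pi_v+1)$, which is zero at $\pi_v=1$ and is at most $-T(\pi_v-1)^2/4$.

Use one pinning site for each vertex. For each edge $uv$ with $u<v$, use three reward sites, with $c\,r_{ij}$ equal to the monomials

$$4\cdot2^{v-u}\,r_{2u,2v},\qquad6\,\delta_{2u-1},\qquad6\,\delta_{2v}.$$

All counts are polynomially bounded, and all rates have polynomial bit length. Let $\Phi(\delta)$ be the sum of these $3|E|$ monomials.

Call $\delta$ *pinned* if every $\pi_v=1$. A pinned vector is determined by the values $p_v=\delta_{2v-1}\in[\tfrac12,1]$, and then

$$\Phi=\sum_{uv\in E}\Big(\frac{4p_v}{p_u}+6p_u+\frac3{p_v}\Big).$$

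This is convex in $(\log p_v)$, so it is maximized at a point of $\{\tfrac12,1\}^J$. There an edge contributes $13$ if $p_u=p_v$ and $14$ otherwise. The maximum over pinned vectors is thus the integer $\Phi^*=13|E|+\text{maxcut}\le14|E|$.

On pinned vectors each monomial is at most $8$. Therefore

$$\max\ell\ \ge\ \Phi^*-3|E|\cdot64/M\ =\ \Phi^*-\tfrac14 .$$

Conversely, let $\delta$ maximize $\ell$. Since $\ell(\delta)\ge0$ and the rewards total at most $3|E|M$, every $|\pi_v-1|\le\eta$. We form a pinned vector $\delta'$. If $\pi_v\ge1$, divide $\delta_{2v}$ by $\pi_v$. Otherwise, raise $\delta_{2v-1}$ and $\delta_{2v}$ within $[0,1]$ until their product is $1/2$. Each monomial at $\delta$ is at most $(1+\eta)^J\le1+2J\eta$ times its value at $\delta'$. Hence

$$\max\ell\ \le\ \Phi(\delta)\ \le\ (1+2J\eta)\,\Phi^*\ \le\ \Phi^*+\tfrac14.$$

Given the maximum log-likelihood to within $1/8$, we compute the dropped constants to within $1/16$, subtract them, and round. This recovers $\Phi^*$, and with it the size of the maximum cut. $\square$
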